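# A Short Proof of the Asymptotic Theory for the Logarithmic Spatial Heteroskedasticity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Zhu and Zhu (2023) derive the consistency and asymptotic normality of the maximum likelihood (ML) and generalized method of moments (GMM) estimators of the logarithmic spatial heteroskedasticity (log-SHE) model from the limit theory of near-epoch dependent random fields. This paper gives a proof in which no rate of dependence is computed. One law of large numbers, obtained from a variance bound, yields consistency and the convergence of the derivatives. Applied to squared martingale differences, it also yields normality. The martingale central limit theorem is the only limit theorem for dependent variables that is quoted. The proof dispenses with several of the original assumptions, including one that no normal error satisfies. One constant in the original GMM moment condition has to be corrected when there are many regressors, as a counterexample shows.

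## 1 Introduction

Spatial dependence in variance can be described by letting the log-variance of each unit depend on the log-squared observations of its neighbors. Sato and Matsuda (2017) introduce a model of this kind. Su, Zhu and Zhu (2023), hereafter SZZ, extend it to the log-SHE model, which has regressors and a general spatial filter. Their main result, stated as their Theorems 1–5, is that the ML, GMM and optimal GMM (OGMM) estimators are consistent and asymptotically normal.

The proof in SZZ consists of two propositions and twelve claims. It bounds the entries of powers of the weight matrix by a path argument of Qu and Lee (2015), and converts these bounds into near-epoch dependence (NED) coefficients. It then follows the coefficients through exponentials and products, and applies the law of large numbers (LLN), uniform LLN and central limit theorem (CLT) of Jenish and Prucha (2009, 2012). Each nonlinear step costs part of the rate. In dimension $r$, the weights must in the end decay with an exponent $r_0>65r$.

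The present proof rests on two observations. First, the LLN needs no rate. It holds for bounded arrays of finite range, and therefore on their closure, which is stable under the operations that the model uses. Second, the nonlinearity disappears at the true parameter. There the score and the moment vector are linear-bilinear forms in independent errors, and their martingale differences lie in a closure of the same kind. The same LLN therefore verifies the martingale CLT. The path argument, the NED calculus and the random-field CLT are all removed, and $r_0>r$ is enough.

The ingredients have precedents. Approximation without rates is the idea of $L_p$-approximability in Pötscher and Prucha (1997), and it underlies the LLN of Jenish and Prucha (2012). The martingale decomposition is that of Kelejian and Prucha (2001); see Bai and Chen (2026) for a recent use in a linear spatial panel. Jiang, Wang, Wu and Xu (2025) also obtain a CLT from an LLN for squared martingale increments, which they control by a second-order dependence measure. Band-dominated matrices come from operator theory (Rabinovich, Roch and Silbermann, 2004), and the one-sided covering argument for ML consistency goes back to Wald (1949). We know of no other proof of the theorems of SZZ.

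Section 2 sets up the model. Section 3 states the theorems, numbered as in SZZ, and compares the two sets of assumptions. Section 4 concludes. Appendices A–C contain the whole proof, and Appendix D justifies the comparison.

The index $n$ is mostly suppressed. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\partial$ for differentiation in $\theta$, and $C$ for constants free of $i$ and $n$. For a sequence of deterministic $n\times n$ matrices, $\|G\|=\sup_n\max_i\sum_j|g_{ij}|$. An array $X=\{X_{i,n}\}$ is *$L_p$-bounded* if $\sup_{i,n}\mathrm E|X_i|^p<\infty$, and *sub-exponential* if $\sup_{i,n}\mathrm Ee^{t|X_i|}<\infty$ for some $t>0$.

## 2 The log-SHE model

### 2.1 Model specification

The model is
$$y_i=h_i^{1/2}v_i,\qquad (\log h_i)_{i\le n}=Z\gamma+\{I-A(\rho)\}x,\qquad x_i=\log y_i^2 .$$
Here $Z$ is an $n\times K$ matrix of regressors with rows $Z_i'$, and $A(\rho)=I-\sum_{l\ge1}a_l(\rho)M^l$ for a row-standardized weight matrix $M$. The three examples in SZZ are the SAR, SMA and SME types, in which $A(\rho)$ equals $I-\rho M$, $(I-\rho M)^{-1}$ and $e^{\rho M}$, respectively.

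Let $\theta=(\rho,\gamma')'$ have true value $\theta_0$. Write $A_0=A(\rho_0)$, and use dots for derivatives in $\rho$. Put
$$\varepsilon_i=\log v_i^2,\qquad \xi_i=v_i^2-1,\qquad u(\theta)=A(\rho)x-Z\gamma,\qquad w_i(\theta)=e^{u_i(\theta)} .$$
Then
$$x=A_0^{-1}(Z\gamma_0+\varepsilon),\qquad u(\theta_0)=\varepsilon,\qquad w_i(\theta_0)=1+\xi_i. \tag{1}$$

### 2.2 Approximation properties

The units are points of $\mathbb R^r$ with the maximum metric $d$. A matrix sequence $G$ is *banded* if $\|G\|<\infty$ and, for some $s$ free of $n$, $g_{ij}=0$ whenever $d(i,j)>s$. It is *band-dominated* if it is a $\|\cdot\|$-limit of banded sequences. Band-dominated sequences are closed under sums, products and $\|\cdot\|$-limits.

An array $X$ has *finite range* if, for some $s$ free of $n$, each $X_i$ is a function of $\{(Z_j,v_j):d(i,j)\le s\}$. It is *simple* if it is also uniformly bounded. Let $\mathcal L_p$ be the closure of the simple arrays in the norm
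$$[X]_p=\sup_n\Big(\frac1n\sum_{i=1}^n\mathrm E|X_i|^p\Big)^{1/p}.$$

Let $\alpha(k,t)$ be the strong mixing coefficient of $Z$. It is the supremum of $|\mathrm P(E\cap F)-\mathrm P(E)\mathrm P(F)|$ over $n$ and over events $E,F$ determined by the regressors of two sets of at most $k$ units at distance at least $t$.

**Assumption 1.**
(i) $d(i,j)\ge1$ for $i\ne j$.
(ii) For each $n$, the $v_i$ are i.i.d. and independent of $Z$, with $\mathrm Ev_i^2=1$.
(iii) $\alpha(k,t)\to0$ as $t\to\infty$, for each $k$.
(iv) $\varepsilon$ and $Z$ are sub-exponential.

**Assumption 2.**
(i) $\Theta=\Theta_\rho\times\Theta_\gamma$ is compact and contains $\theta_0$ in its interior.
(ii) The first three derivatives of $A$ are $\|\cdot\|$-bounded on a compact interval $J\supset\Theta_\rho$, and $\|A(\rho)^{-1}\|$ is bounded on $\Theta_\rho$.
(iii) $A_0^{-1}$ and each $A(\rho)$, $\rho\in\Theta_\rho$, are band-dominated.

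The next proposition contains what the proofs need to know about the residuals. Let $N(\theta_1,h)=\{\theta\in J\times\mathbb R^K:|\theta-\theta_1|\le h\}$.

**Proposition 1.** *Suppose Assumptions 1–2 hold.*

*(i) The arrays $x$, $\partial u(\theta_0)$, $\partial^2u(\theta_0)$ and $u(\theta)$, $\theta\in\Theta$, are sub-exponential and belong to $\mathcal L_1$.*

*(ii) There is a sub-exponential array $T$ with $T_i\ge1+|\partial u_i(\theta)|+|\partial^2u_i(\theta)|$ on $J\times\mathbb R^K$.*

*(iii) If $\theta_1\in\Theta$, $w(\theta_1)$ is $L_\nu$-bounded and $p<\nu$, then there are $h>0$ and an $L_p$-bounded array $W$ with $\{1+w_i(\theta)\}T_i^3\le W_i$ on $N(\theta_1,h)$.*

## 3 Estimation

### 3.1 ML estimation

Let $\phi(t)=(e^t-t)/2$. Up to a term free of $\theta$, the normal log-likelihood is
$$\log L_n(\theta)=-\sum_{i=1}^n\phi(u_i(\theta))+\log|\det A(\rho)|,$$
and $\hat\theta_{ML}$ maximizes it over $\Theta$. Put
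$$\Lambda_n(\theta)=n^{-1}\{\log L_n(\theta_0)-\log L_n(\theta)\},\qquad \mathcal H_n(\theta)=-n^{-1}\partial^2\log L_n(\theta).$$
With normal errors, $\mathrm E\Lambda_n(\theta)$ can be infinite, so we state identification in truncated form. Let $\phi_b=\min(\phi,b)$. Obtain $\Lambda_{n,b}(\theta)\le\Lambda_n(\theta)$ by replacing $\phi$ with $\phi_b$ in the term $\log L_n(\theta)$ only.

**Assumption 3.**
(i) $v_i\sim N(0,1)$.
(ii) For each $\theta\in\Theta\setminus\{\theta_0\}$ there is $b<\infty$ with $\liminf\mathrm E\Lambda_{n,b}(\theta)>0$.

Part (ii) is automatic in the three examples when the regressors are not asymptotically collinear; see Proposition 3.

**Theorem 1.** *Under Assumptions 1–3, $\hat\theta_{ML}\xrightarrow{p}\theta_0$.*

**Assumption 4.** The limits $\Omega=\lim n^{-1}\mathrm E\{\partial\log L_n(\theta_0)\,\partial\log L_n(\theta_0)'\}$ and $\Sigma=\lim\mathrm E\mathcal H_n(\theta_0)$ exist, and $\Sigma$ is non-singular.

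**Theorem 2.** *Under Assumptions 1–4, $\sqrt n(\hat\theta_{ML}-\theta_0)\xrightarrow{d}N(0,\Sigma^{-1}\Omega\Sigma^{-1})$.*

### 3.2 GMM estimation

Let $P_1,\dots,P_{K_p}$ be deterministic matrices with zero trace. Let $Q$ be an $n\times K_q$ matrix of instruments, with rows $q_i'$, that is a function of $Z$. With $w^*(\theta)=w(\theta)-1_n$, define
$$R_n(\theta)=\big(w^*(\theta)'P_1w^*(\theta),\dots,w^*(\theta)'P_{K_p}w^*(\theta),\;w^*(\theta)'Q\big)'.$$
The estimator $\hat\theta_{GMM}$ minimizes $R_n(\theta)'\Xi_nR_n(\theta)$ over $\Theta$. Here $\Xi_n$ is symmetric and converges in probability to a positive definite constant matrix $\Xi$.

**Assumption 5.**
(i) $w(\theta_0)$ is $L_\nu$-bounded for some $\nu>4$. For each $\theta\in\Theta$, $w(\theta)$ is $L_\nu$-bounded for some $\nu>2$.
(ii) Each $P_s$ is band-dominated. The array $q$ belongs to $\mathcal L_1$ and is $L_\nu$-bounded for some $\nu>2$.
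(iii) $\bar R(\theta)=\lim n^{-1}\mathrm ER_n(\theta)$ exists on $\Theta$ and vanishes only at $\theta_0$.
(iv) $\Omega_R=\lim n^{-1}\mathrm{Var}\,R_n(\theta_0)$ and $\Sigma_R=\lim n^{-1}\mathrm E\,\partial R_n(\theta_0)$ exist, $\Omega_R$ is non-singular, and $\Sigma_R$ has rank $K+1$.

**Theorem 3.** *Under Assumptions 1, 2 and 5, $\hat\theta_{GMM}\xrightarrow{p}\theta_0$.*

**Theorem 4.** *Under Assumptions 1, 2 and 5,*
$$\sqrt n(\hat\theta_{GMM}-\theta_0)\xrightarrow{d}N\big(0,\;(\Sigma_R'\Xi\Sigma_R)^{-1}\Sigma_R'\Xi\Omega_R\Xi\Sigma_R(\Sigma_R'\Xi\Sigma_R)^{-1}\big).$$

The OGMM estimator uses $\Xi_n=(\tilde\Omega_n/n)^{-1}$. Here $\tilde\Omega_n$ is the sample version of $\mathrm{Var}\,R_n(\theta_0)$ at a consistent initial estimator $\tilde\theta$, given in Appendix B.

**Theorem 5.** *Under Assumptions 1, 2 and 5, $\sqrt n(\hat\theta_{OGMM}-\theta_0)\xrightarrow{d}N\big(0,(\Sigma_R'\Omega_R^{-1}\Sigma_R)^{-1}\big)$.*

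### 3.3 The issues of the original assumptions

Write S1–S17 for Assumptions 1–17 in the arXiv version of SZZ. We read them with the following conventions, all of which the original proofs use.

- The series defining $A(\rho)$ converges absolutely at every $\rho\in\Theta_\rho$. Claim 2 of SZZ applies S4 at every such $\rho$.
- The derivative bounds in S3 hold on an interval containing $\Theta_\rho$, as the mean value arguments require.
- The decay condition S16(i) bounds the absolute values of the entries of $P_s$, and the diagonal entries are bounded.

The moment conditions of SZZ involve the constants
$$c_a=\sup_\rho\max\{\|A(\rho)^{-1}\|,\ \|(I-A(\rho))A_0^{-1}\|\},\qquad \gamma_*=\max(c_a,1)\sup_{\Theta}\max_k|\gamma_k| .$$
S6(ii) bounds $\mathrm Ee^{6c_a|\varepsilon_i|}$ and $\mathrm Ee^{6\gamma_*|z_{ik}|}$. S14(ii) and S13(ii) do the same with $12+4\delta$ in place of $6$, for some $\delta>0$.

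**Proposition 2.**
*(i) Assumptions 1–2 follow from S1, S2(i)–(ii), S3–S5, S9, S10, the condition on $Z$ in S6(ii), and either S7 or S14.*

*(ii) If S13(ii) and S14–S17 hold as well, then Assumption 5 holds for $K\le2$. It holds for every $K$ once $\max_k|\gamma_k|$ is replaced by $\sum_k|\gamma_k|$ in $\gamma_*$.*

Assumptions 3(i) and 4 are S7 and S12. The rate conditions S13(i) and S13(iii) are never used. Three issues remain.

**Two conditions that must be dropped.** Since $A(\rho)A_0^{-1}=A_0^{-1}-(I-A(\rho))A_0^{-1}$, we have
$$\|A(\rho)A_0^{-1}\|\le2c_a. \tag{2}$$
Taking $\rho=\rho_0$ gives $c_a\ge1/2$. So S6(ii) requires $\mathrm E|v_i|^{-6}<\infty$, which fails for normal errors. As printed, the hypotheses of the two ML theorems of SZZ are therefore contradictory. Also, S2(iii) allows only boundedly many column sums of $M$ to exceed $|\rho|$. The column sums are bounded and average to one, so this fails whenever $|\rho|<1$. Theorems 1–2 do not use the first condition, and none of our theorems uses the second.

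**Identification of the likelihood.** SZZ impose S11 in order to separate $\mathrm E\log L_n(\theta)$ from $\mathrm E\log L_n(\theta_0)$ in the limit. It cannot do this by itself, since it allows a zero column in $Z$. Case (a) below is the setting in which their consistency argument operates. Case (b) covers their three examples, where $\beta(\rho)$ equals $1-\rho$, $(1-\rho)^{-1}$ and $e^\rho$.

**Proposition 3.** *Under Assumptions 1, 2 and 3(i), Assumption 3(ii) holds in each of the following cases.*

*(a) For each $\theta\ne\theta_0$, $w(\theta)$ is $L_\nu$-bounded for some $\nu>1$, and $\liminf\mathrm E\Lambda_n(\theta)>0$.*

*(b) $A(\rho)1_n=\beta(\rho)1_n$ with $\beta(\rho)\neq\beta(\rho_0)$ for $\rho\ne\rho_0$, and $\liminf\lambda_{\min}(n^{-1}\mathrm EZ'Z)>0$. This eigenvalue condition follows from Assumption 4.*

Thus, for the SAR, SMA and SME types, Theorem 2 of SZZ holds with S2(iii), S8, S11, S13 and the condition on $v_i$ in S6(ii) deleted, and with nothing added.

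**The constant $\gamma_*$.** The proof of Proposition 1(ii) in SZZ bounds a sum over $k$ by a single term. This is the reason for the change of $\gamma_*$ in Proposition 2(ii), and some such change is unavoidable.

**Proposition 4.** *With $\gamma_*$ as printed, there is a model with $K=64$ that satisfies all the hypotheses of Theorem 3 of SZZ and in which $\hat\theta_{GMM}$ is inconsistent.*

## 4 Concluding remarks

The log-SHE model is nonlinear only away from the true parameter, where an LLN is all that estimation theory requires. At the true parameter, where a CLT is required, the martingale method for linear spatial models applies. For this reason no rate of spatial decay or mixing enters the proof. SZZ deduce the limits of their test statistics from the OGMM expansion by standard GMM algebra, and we have not revisited that step.

## Appendix A

This appendix proves the LLN and the CLT under Assumption 1. Two classical results are quoted.

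- *Covariance inequality* (Hall and Heyde, 1980, Theorem A.5). If $|U|,|V|\le1$ and the $\sigma$-fields of $U$ and $V$ have strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(U,V)|\le4\alpha$.
- *Martingale CLT* (McLeish, 1974, Theorem 2.3). If $\{D_{k,n}\}$ is a martingale difference array with $\mathrm E\max_kD_{k,n}^2\to0$ and $\sum_kD_{k,n}^2\xrightarrow{p}\sigma^2$ for a constant $\sigma^2>0$, then $\sum_kD_{k,n}\xrightarrow{d}N(0,\sigma^2)$.

**Lemma A.1.**

*(i) A finite-range array that is $L_\nu$-bounded for some $\nu>1$ belongs to $\mathcal L_1$.*

*(ii) If $X\in\mathcal L_1$ is vector-valued, $f$ is continuous and $f(X)$ is $L_\nu$-bounded, then $f(X)\in\mathcal L_p$ for $1\le p<\nu$.*

*(iii) If $X\in\mathcal L_1$ is $L_1$-bounded and $G$ is band-dominated, then $GX\in\mathcal L_1$.*

*(iv) If $X\in\mathcal L_1$, then $n^{-1}\sum_i(X_i-\mathrm EX_i)\to0$ in $L_1$.*

*Proof.* By Assumption 1(i), a ball of radius $s$ contains at most $N_s=(2s+1)^r$ units.

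(i) Truncate the array.

(ii) Let $g$ be bounded and Lipschitz. It maps simple arrays to simple arrays, and $[g(X)-g(\tilde X)]_p^p\le C[X-\tilde X]_1$. Hence $g(X)\in\mathcal L_p$. For $b\ge1$, choose such a $g$ with $|g|\le|f|+1$ everywhere and $|f-g|\le1/b$ on the ball of radius $b$. The inequalities of Hölder and Markov give $[f(X)-g(X)]_p\le b^{-1}+Cb^{1/\nu-1/p}$, which tends to $0$ as $b\to\infty$.

(iii) A banded $\tilde G$ maps simple arrays to simple arrays. Its column sums are bounded, so it is continuous for $[\cdot]_1$. Hence $\tilde GX\in\mathcal L_1$. Finally, $[GX-\tilde GX]_1\le\|G-\tilde G\|\sup_{i,n}\mathrm E|X_i|$.

(iv) By approximation, we may take $X$ simple, with range $s$. Let $d(i,j)>t>2s$. Given $Z$, the variables $X_i$ and $X_j$ are independent. Their conditional means are bounded functions of the regressors in two balls of radius $s$. Therefore $|\mathrm{Cov}(X_i,X_j)|\le C\alpha(N_s,t-2s)$, and
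$$\mathrm{Var}\Big(n^{-1}\sum_iX_i\Big)\le CN_t/n+C\alpha(N_s,t-2s).$$
Let $n\to\infty$ and then $t\to\infty$. ∎

**Lemma A.2.** *Let $\eta_i$ be a centered function of $v_i$, and let $\xi$ and $\eta$ be $L_\nu$-bounded for some $\nu>4$. Let $G$ be band-dominated. Let $c\in\mathcal L_1$ be a function of $Z$ that is $L_p$-bounded for some $p>2$. Put*
$$S_n=c'\xi+\xi'G\eta-\mathrm E(\xi'G\eta).$$
*If $n^{-1}\mathrm ES_n^2\to\sigma^2$, then $n^{-1/2}S_n\xrightarrow{d}N(0,\sigma^2)$.*

*Proof.* The case $\sigma=0$ is trivial. Write $S_n=\sum_k\Delta_k$, where
$$\Delta_k=c_k\xi_k+g_{kk}(\xi_k\eta_k-\mathrm E\xi_k\eta_k)+\xi_k\sum_{j<k}g_{kj}\eta_j+\eta_k\sum_{j<k}g_{jk}\xi_j .$$
These are martingale differences for the filtration $\sigma(Z,v_1,\dots,v_k)$.

We claim that $\Delta\in\mathcal L_2$. If $G$ is banded, so are the lower triangular parts of $G$ and $G'$. Then $\Delta$ has a bounded moment of some order above $2$, because $c_k$ and $\xi_k$ are independent, and Lemma A.1(i)–(iii) gives the claim. In general, replace $G$ by a banded $\tilde G$. By independence, this changes $\Delta$ in $[\cdot]_2$ by at most
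$$C\sup_nn^{-1/2}|G-\tilde G|\le C\|G-\tilde G\|,$$
which can be made arbitrarily small.

By the Cauchy–Schwarz inequality, $\Delta^2\in\mathcal L_1$. Since $\sum_k\mathrm E\Delta_k^2=\mathrm ES_n^2$, Lemma A.1(iv) gives $n^{-1}\sum_k\Delta_k^2\xrightarrow{p}\sigma^2$. For every simple $X$,
$$n^{-1}\mathrm E\max_k\Delta_k^2\le2n^{-1}\sup|X|^2+2[\Delta-X]_2^2 ,$$
so the left side tends to $0$. The martingale CLT applies to $n^{-1/2}\Delta_k$. ∎

## Appendix B

This appendix records the formulas used below.

**The score and the Hessian.** Let $v_i\sim N(0,1)$ and $\eta_i=\varepsilon_i-\mathrm E\varepsilon_i$. We have $\mathrm Ee^{t\varepsilon_i}=2^t\Gamma(t+\frac12)/\Gamma(\frac12)$ for $t>-\frac12$, and the expectation is infinite otherwise. Hence $\kappa(t)=\log\mathrm Ee^{t\eta_i}$ satisfies
$$\kappa(0)=\kappa'(0)=0,\qquad \kappa''(t)=\sum_{m\ge0}(t+m+\tfrac12)^{-2},\qquad \mathrm E\xi_i\eta_i=\kappa'(1)=2. \tag{3}$$
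Let $G=\dot A(\rho_0)A_0^{-1}$. The derivative of $\log|\det A(\rho)|$ at $\rho_0$ is $\operatorname{tr}G=\frac12\mathrm E(\xi'G\eta)$. By (1),
$$\partial\log L_n(\theta_0)=\frac12\begin{pmatrix}-\xi'G(Z\gamma_0+\mathrm E\varepsilon)-\{\xi'G\eta-\mathrm E(\xi'G\eta)\}\\ Z'\xi\end{pmatrix}. \tag{4}$$
Also,
$$\mathcal H_n=\frac1{2n}\sum_i\{w_i\,\partial u_i\,\partial u_i'+(w_i-1)\,\partial^2u_i\}-\frac1n\partial^2\log|\det A(\rho)|. \tag{5}$$

**The variance of the moment vector.** For general errors put $\mu_k=\mathrm E\xi_i^k$. The blocks of $\mathrm{Var}\,R_n(\theta_0)$ are
$$(\mu_4-3\mu_2^2)\sum_iP_{s,ii}P_{t,ii}+\mu_2^2\operatorname{tr}\{P_s(P_t+P_t')\},\qquad \mu_3\sum_iP_{s,ii}\,\mathrm Eq_i,\qquad \mu_2\sum_i\mathrm Eq_iq_i'. \tag{6}$$
To obtain $\tilde\Omega_n$, drop the expectation signs and replace $\mu_k$ by $n^{-1}\sum_iw_i^*(\tilde\theta)^k$.

## Appendix C

This appendix proves Proposition 1 and Theorems 1–5.

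**Proof of Proposition 1.** If $c_j\ge0$ and $\sum_jc_j\le c$, convexity gives
$$\mathrm E\exp\Big(\sum_jc_j|U_j|\Big)\le\max_j\mathrm E\exp(c|U_j|). \tag{7}$$
So matrices with bounded absolute row sums preserve sub-exponential arrays.

(i) The matrices $\dot A(\rho_0)$ and $\ddot A(\rho_0)$ are $\|\cdot\|$-limits of first and second difference quotients of $A$, so they are band-dominated. Now apply (7) and Lemma A.1(i), (iii) to (1) and to $u(\theta)=A(\rho)x-Z\gamma$.

(ii) Take $T_i=1+|Z_i|+\sum_jt_{ij}|x_j|$, where
$$t_{ij}=|\dot a_{ij}(\rho_0)|+|\ddot a_{ij}(\rho_0)|+\int_J\big(|\ddot a_{ij}|+|\dddot a_{ij}|\big)\,d\rho .$$
Then $t_{ij}\ge|\dot a_{ij}|+|\ddot a_{ij}|$ on $J$, and $[t_{ij}]$ has bounded row sums.

(iii) Take $W_i=\{1+w_i(\theta_1)\}T_i^3e^{hT_i}$. By Hölder's inequality, it is $L_p$-bounded for small $h$. ∎

**Proof of Theorem 1.** Fix $\theta_1\ne\theta_0$, and choose $b$ and $c>0$ with $\liminf\mathrm E\Lambda_{n,b}(\theta_1)>2c$. The arrays $\phi_b(u(\theta_1))$ and $\phi(\varepsilon)$ belong to $\mathcal L_1$, so $\mathrm P\{\Lambda_{n,b}(\theta_1)>2c\}\to1$ by Lemma A.1.

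The function $\phi_b$ is Lipschitz, and
$$\log|\det A(\rho)A(\rho_1)^{-1}|\le n\log\|A(\rho)A(\rho_1)^{-1}\|\le Cn|\rho-\rho_1| .$$
With $\bar T=n^{-1}\sum_iT_i\ge1$, it follows that
$$\Lambda_n(\theta)\ge\Lambda_{n,b}(\theta)\ge\Lambda_{n,b}(\theta_1)-C_b\bar T|\theta-\theta_1|\qquad(\theta\in\Theta).$$

Fix $a>0$. On $\{\bar T\le a\}$, apart from an event of vanishing probability, $\Lambda_n>c$ on a fixed neighborhood of $\theta_1$ in $\Theta$. Finitely many such neighborhoods cover $\{\theta\in\Theta:|\theta-\theta_0|\ge h\}$. Since $\Lambda_n(\hat\theta_{ML})\le0$,
$$\limsup\mathrm P(|\hat\theta_{ML}-\theta_0|\ge h)\le\sup_n\mathrm P(\bar T>a)\le C/a .$$
Let $a\to\infty$. ∎

**Proof of Theorem 2.** By (4), every linear combination of the components of the score has the form treated in Lemma A.2. Hence $n^{-1/2}\partial\log L_n(\theta_0)\xrightarrow{d}N(0,\Omega)$.

At $\theta_0$, the summands in (5) are products of arrays in $\mathcal L_1$ with bounded moments of all orders. So $\mathcal H_n(\theta_0)\xrightarrow{p}\Sigma$ by Lemma A.1.

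Take $W$ from Proposition 1(iii) with $\theta_1=\theta_0$ and $p=2$. For small $h$, the $i$th summand in (5) varies on $N(\theta_0,h)$ by at most
$$CW_i\Big(h+\int_{\rho_0-h}^{\rho_0+h}|(\dddot A(\rho)x)_i|\,d\rho\Big).$$
The third derivative of $\log|\det A(\rho)|$ is a sum of traces of products of $\|\cdot\|$-bounded matrices, so it is $O(n)$. The Cauchy–Schwarz inequality now gives
$$\mathrm E\sup_{N(\theta_0,h)}|\mathcal H_n(\theta)-\mathcal H_n(\theta_0)|\le Ch .$$
By Theorem 1, $\mathcal H_n=\Sigma+o_p(1)$ uniformly on the segment from $\theta_0$ to $\hat\theta_{ML}$. With probability tending to one, the first-order condition holds and reads
$$n^{-1/2}\partial\log L_n(\theta_0)=\{\Sigma+o_p(1)\}\sqrt n(\hat\theta_{ML}-\theta_0).\qquad∎$$

**Proof of Theorem 3.** Fix $\theta_1\in\Theta$. The summands of $R_n(\theta_1)$ are $w_i^*(P_sw^*)_i$ and $q_iw_i^*$. They have bounded moments of some order above $1$, so they belong to $\mathcal L_1$ by Proposition 1(i) and Lemma A.1(ii)–(iii). Hence $n^{-1}R_n(\theta_1)\xrightarrow{p}\bar R(\theta_1)$.

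Take $h$ and $W$ from Proposition 1(iii) with $p=2$. On $N(\theta_1,h)$, $w_i^*$ and its first two derivatives are bounded by $W_i$. Therefore
$$\mathrm E\sup_{N(\theta_1,h)}\big(|\partial R_n|+|\partial^2R_n|\big)\le C\sum_{s,i,j}|P_{s,ij}|\,\mathrm EW_iW_j+C\sum_i\mathrm E|q_i|W_i\le Cn. \tag{8}$$
On this convex set, $n^{-1}R_n$ has an $O_p(1)$ Lipschitz constant and $n^{-1}\mathrm ER_n$ has a bounded one. Finitely many such sets cover $\Theta$. So $\bar R$ is continuous, and convergence on finite nets gives $\sup_\Theta|n^{-1}R_n-\bar R|\xrightarrow{p}0$.

Thus $n^{-2}R_n'\Xi_nR_n$ converges uniformly in probability to $\bar R'\Xi\bar R$. This limit vanishes at $\theta_0$ and is bounded away from zero outside each neighborhood of $\theta_0$. ∎

**Proof of Theorem 4.** Every linear combination of the components of $R_n(\theta_0)$ has the form treated in Lemma A.2, with $\eta=\xi$ and $\operatorname{tr}G=0$. Hence $n^{-1/2}R_n(\theta_0)\xrightarrow{d}N(0,\Omega_R)$.

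The summands of $\partial R_n$ are $\partial w_i(P_sw^*)_i+w_i^*(P_s\partial w)_i$ and $q_i\,\partial w_i'$, where $\partial w_i=w_i\partial u_i$. At $\theta_0$ they belong to $\mathcal L_1$, as in the previous proof. So $n^{-1}\partial R_n(\theta_0)\xrightarrow{p}\Sigma_R$. By (8) and Theorem 3, $n^{-1}\partial R_n=\Sigma_R+o_p(1)$ uniformly on the segment from $\theta_0$ to $\hat\theta=\hat\theta_{GMM}$. Consequently,
$$n^{-1/2}R_n(\hat\theta)=n^{-1/2}R_n(\theta_0)+\{\Sigma_R+o_p(1)\}\sqrt n(\hat\theta-\theta_0). \tag{9}$$
Substituting this in the first-order condition $\partial R_n(\hat\theta)'\Xi_nR_n(\hat\theta)=0$ gives
$$\sqrt n(\hat\theta-\theta_0)=-(\Sigma_R'\Xi\Sigma_R)^{-1}\Sigma_R'\Xi\,n^{-1/2}R_n(\theta_0)+o_p(1). \tag{10}$$
The theorem follows. ∎

**Proof of Theorem 5.** Take $W$ from Proposition 1(iii) with $\theta_1=\theta_0$ and $p=4$. For $k\le4$ and $\theta$ near $\theta_0$, the gradient of $n^{-1}\sum_iw_i^*(\theta)^k$ is bounded by $kn^{-1}\sum_iW_i^k=O_p(1)$. Lemma A.1(iv) applies to $\xi_i^k$, $P_{s,ii}q_i$ and $q_iq_i'$. The deterministic sums in (6) are $O(n)$. Hence $\tilde\Omega_n/n\xrightarrow{p}\Omega_R$, and Theorem 4 applies with $\Xi=\Omega_R^{-1}$. ∎

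## Appendix D

This appendix proves the statements in Section 3.3. None of it is used in the proofs of Theorems 1–5.

**Proof of Proposition 2.** (i) Assumptions 1(i)–(iii) and 2(i)–(ii) are contained in S1, S3, S5, S9, S10 and either S7 or S14. S6(ii) makes $Z$ sub-exponential. S14, or Appendix B in the normal case, does the same for $\varepsilon$.

By S2, $\|M\|=1$ and $0\le m_{ij}\le c_0d(i,j)^{-r_0}$ with $r_0>r$. Summing over dyadic shells gives $\sum_{j:d(i,j)>s}m_{ij}\le Cs^{r-r_0}$. So $M$ is band-dominated, and so is every absolutely convergent power series in $M$. These series include $A(\rho)$ and, by S4, $A_0^{-1}$.

(ii) The same shell bound applies to $P_s$. By S16(ii), $q$ is $L_6$-bounded and is a uniform $L_2$-limit of its finite-range conditional expectations, so $q\in\mathcal L_1$. Assumptions 5(iii) and 5(iv) are S15 and S17. Since $c_a\ge1/2$, S14 makes $w(\theta_0)$ $L_6$-bounded.

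For general $\theta$, write
$$u(\theta)=B\varepsilon+m,\qquad B=A(\rho)A_0^{-1},\qquad m=BZ\gamma_0-Z\gamma. \tag{11}$$
The two terms are independent. By (2), the absolute coefficients of the $\varepsilon_j$ in $u_i$ sum to at most $2c_a$. Those of the $z_{jk}$ sum to at most $2c_a\sum_k|\gamma_{0,k}|+\sum_k|\gamma_k|$, which is at most $6\gamma_*$ in both cases of the proposition. By (7), S13(ii) and S14(ii), $w(\theta)$ is $L_\nu$-bounded with $\nu=(12+4\delta)/6>2$. ∎

**Proof of Proposition 3.** (a) The array $\phi(u(\theta))$ is $L_\nu$-bounded, so $0\le\mathrm E\Lambda_n(\theta)-\mathrm E\Lambda_{n,b}(\theta)\le Cb^{1-\nu}$.

(b) For a summable sequence $c$ with Euclidean norm $s$, and for $m\in\mathbb R$, put
$$F(c,m)=\mathrm E\phi\Big(\sum_jc_j\varepsilon_j+m\Big)-\mathrm E\phi(\varepsilon_1)-\log s .$$
Define $F_b$ in the same way, with $\phi_b$ in the first term.

We first show that $F\ge0$, with equality only if $m=0$ and $c$ has one entry $1$ and all others $0$. If $s=0$ or some $c_j\le-\frac12$, then $F=\infty$. Otherwise, let $y=\log\mathrm E\exp(\sum_jc_j\varepsilon_j+m)$. Then
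$$F=\{\phi(y)-\phi(0)\}+\frac12\Big\{\sum_j\kappa(c_j)-\kappa(s)\Big\}+\Big\{\frac{\kappa(s)-\kappa(1)}2-\log s\Big\}.$$
The first bracket is positive unless $y=0$. By (3), $\kappa(t)/t^2=\int_0^1(1-a)\kappa''(at)\,da$ is strictly decreasing. Since $c_j\le s$ and $\sum_jc_j^2=s^2$, the second bracket is positive unless one entry of $c$ equals $s$. By convexity and $\kappa'(1)=2$, the third is at least $s-1-\log s$. Each bracket vanishes in its exceptional case, so the assertion follows.

Now suppose that $\liminf\mathrm E\Lambda_{n,b}(\theta)\le0$ for all $b$, and use (11). Let $c^{(i)}$ be the $i$th row of $B$, arranged by decreasing absolute value and padded with zeros. Let $\pi_n$ be the average of the laws of $(c^{(i)},m_i)$. Hadamard's inequality $|\det B|\le\prod_i|c^{(i)}|$ gives
$$\mathrm E\Lambda_{n,b}(\theta)\ge\int F_b\,d\pi_n .$$
Since $B$ is band-dominated, the $c^{(i)}$ are bounded in $\ell^1$ and have uniformly small tails. They therefore lie in a compact set $\mathcal K\subset\ell^1$. The array $m$ is sub-exponential, so $\{\pi_n\}$ is tight.

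Choose $n_b\to\infty$ with $\int F_b\,d\pi_{n_b}\le1/b$, and pass to a subsequence with weak limit $\pi$. On $\mathcal K\times\mathbb R$, the functions $F_b$ are lower semicontinuous, are bounded below, and increase to $F$. Hence $\int F_b\,d\pi\le0$ for each $b$, and so $\int F\,d\pi\le0$.

It follows that $\sum_jc_j=1$ and $m=0$, $\pi$-almost surely. Every row of $B$ sums to $\beta(\rho)/\beta(\rho_0)$, so $\rho=\rho_0$. Then $m=Z(\gamma_0-\gamma)$. Uniform integrability gives $n^{-1}\mathrm E|Z(\gamma-\gamma_0)|^2\to0$ along the subsequence, so $\gamma=\gamma_0$.

Finally, for $a\in\mathbb R^K$, (5) and the Cauchy–Schwarz inequality give $|\mathrm E\mathcal H_n(\theta_0)(0,a')'|^2\le Cn^{-1}\mathrm E|Za|^2$. So Assumption 4 implies the eigenvalue condition. ∎

**Proof of Proposition 4.** Place the units at $1,\dots,n$. Let $M$ be the permutation matrix that swaps consecutive pairs, with one final 3-cycle if $n$ is odd. For a small $h>0$, make the following choices.

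- $A(\rho)=I-\rho M/4$, $\rho_0=2$, $\gamma_0=0$ and $\Theta=[2-h,2+h]\times(\{|\gamma|\le h\}\cup\{1_K\})$.
- $v_i$ is symmetric, and $v_i^2$ is uniform on $\{\frac12,\frac32\}$.
- The $Z_i$ are i.i.d. With probability $n^{-2}e^{-Kn}$, $Z_i=-n1_K$. Otherwise $Z_i$ is drawn from $N(\frac121_K,I_K)$.
- $K_p=1$, $P_1=M$, $q_i=(z_{i1}^2,\dots,z_{iK}^2,1)'$ and $\Xi=I$.

The dependence and decay conditions hold for any exponents, and no column sum of $M$ exceeds $|\rho|$. Since $c_a\le4$, we have $16\gamma_*\le K$. So the moment conditions hold with $\delta=1$.

We next check S17 and S15. Near $\theta_0$, the atom of $Z_i$ does not affect any limit. At $\theta_0$, the quadratic component of $\bar R$ has $\gamma$-derivative $0$ and $\rho$-derivative $-\frac23\mathrm E(\xi_i\varepsilon_i)\ne0$. The next $K$ components have $\gamma$-derivative $-(I_K+\frac581_K1_K')$. So $\Sigma_R$ has rank $K+1$, and $\theta_0$ is an isolated root. By (6), $\Omega_R$ is non-singular.

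Let $\theta_1=(2,1_K')'$. Multiplication by $e^{-1_K'z}$ turns the $N(\frac121_K,I_K)$ density into the $N(-\frac121_K,I_K)$ density, and $q_i$ is an even function of $Z_i$. Hence $\mathrm ER_n(\theta_1)=0$ when the atom is removed. With the atom, $\bar R(\theta_1)=(0,1_K',0)'\ne0$, and $\bar R(\rho,1_K)$ is continuous in $\rho$. So S15 holds for small $h$.

With probability tending to one, the atom does not occur in the sample. We may therefore remove it when studying the estimator. For even $n$, the vector $(R_n(\theta_0),R_n(\theta_1))$ is then a sum of i.i.d. centered terms, one for each pair. After division by $\sqrt n$, it converges in law to a normal vector $(U_0,U_1)$.

This limit is non-singular. Indeed, suppose a linear combination of the terms for the pair $\{1,2\}$ vanishes. Conditioning on $Z$ removes the part from $\theta_0$. It leaves a combination of $\zeta_1\zeta_2$ and the entries of $q_1\zeta_1+q_2\zeta_2$, where $\zeta_i=e^{-1_K'Z_i}-1$. These are linearly independent, so their coefficients vanish. The other coefficients then vanish because $\Omega_R$ is non-singular.

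If $\hat\theta_{GMM}$ were consistent, then (9)–(10) would hold, since they use only consistency and the conditions at $\theta_0$. They give
$$n^{-1/2}R_n(\hat\theta_{GMM})=\Pi\,n^{-1/2}R_n(\theta_0)+o_p(1),$$
where $\Pi$ is the rank-one projection orthogonal to the columns of $\Sigma_R$. Since $|R_n(\hat\theta_{GMM})|\le|R_n(\theta_1)|$, we would obtain $|\Pi U_0|\le|U_1|$ almost surely. This is impossible for a non-singular normal vector. ∎

## References

Bai, J. and Chen, J. C. (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Jenish, N. and Prucha, I. R. (2009). Central limit theorems and uniform laws of large numbers for arrays of random fields. *Journal of Econometrics* 150, 86–98.

Jenish, N. and Prucha, I. R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. *Journal of Econometrics* 170, 178–190.

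Jiang, W., Wang, Y., Wu, Z. and Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics* 104, 219–257.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2, 620–628.

Pötscher, B. M. and Prucha, I. R. (1997). *Dynamic Nonlinear Econometric Models: Asymptotic Theory*. Springer.

Qu, X. and Lee, L.-F. (2015). Estimating a spatial autoregressive model with an endogenous spatial weight matrix. *Journal of Econometrics* 184, 209–232.

Rabinovich, V., Roch, S. and Silbermann, B. (2004). *Limit Operators and Their Applications in Operator Theory*. Birkhäuser.

Sato, T. and Matsuda, Y. (2017). Spatial autoregressive conditional heteroskedasticity models. *Journal of the Japan Statistical Society* 47, 221–236.

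Su, B., Zhu, F. and Zhu, K. (2023). Statistical inference for the logarithmic spatial heteroskedasticity model with exogenous variables. arXiv:2301.06658.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 595–601.
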